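# When Can Optimal Investment with Stochastic Factors Be Reduced to Linear Equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In certain factor models, the Legendre and distortion transformations reduce Merton's problem to a linear equation. We show that in the other cases no finite number of linear equations suffices, in the following sense. We fix smooth factor dynamics with nonzero covariance. A *scheme* is a finite sequence of linear second-order terminal value problems with diagonal principal part, combined with differentiation, smooth functions, non-linear first-order systems, and changes of variables equal to the identity at the horizon. All functions must be smooth up to the horizon. Outside the classical cases, there are states near which every scheme is correct only for a nowhere dense set of Sharpe ratios and preferences. This gives complete classifications for power utility, power utility with consumption, and general utility. We also find the best accuracy of schemes when the factors are within $\varepsilon$ of perfect correlation. For power utility of terminal wealth and smooth bounded coefficients, $d$ linear equations give an error $O(\varepsilon^{2^d-1})$. Under an explicit non-degeneracy condition, no scheme with $d$ linear equations that is smooth in $\varepsilon$ does better on an open set of Sharpe ratios.

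**AMS subject classification** 91G10, 91G80, 35K55.

**JEL subject classification** G11.

**Keywords** Optimal investment, distortion transformation, incomplete markets, linearization, resonances.

## 1 Introduction

When returns depend on stochastic factors, the portfolio problem of Merton [13] leads to a non-linear Hamilton–Jacobi–Bellman (HJB) equation. Two transformations linearize it for arbitrary Sharpe ratios. If the stocks span the factors, the Legendre transformation does so for every utility [4, 9], and consumption can be included [12, 14]. For power utility of terminal wealth, the distortion transformation of Zariphopoulou [16] handles one factor with constant correlation. Avanesyan, Shkolnikov and Sircar [1] extended it to several factors under an eigenvalue equality condition. They note that no linearization is available for incomplete markets in general. The consumption problem in such markets is still described as open [7].

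Bichuch and Fouque [2] observe that with two factors the distortion exponent cannot in general cancel all the non-linear terms. They perturb around perfectly correlated factors, and obtain the value up to $O(\varepsilon^2)$ from two linear equations, the second of which uses the solution of the first. This raises two questions. Could a different or longer chain of linear equations solve the problem exactly? If not, how accurate can a chain of length $d$ be?

We answer both for the schemes defined in Section 2.2. Let $C\ne0$ be the covariance matrix of the factors, and $H$ the part of it spanned by the stocks. The factor dynamics are smooth and fixed. Theorems 4 and 6 give the following classification.

| Problem | Data given to the scheme | A scheme exists near every state if and only if |
|---|---|---|
| Power utility of terminal wealth | Sharpe ratio | $H=\rho^2C$, with $\rho^2$ constant along factor paths |
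| Power utility with consumption | Sharpe ratio, weight of consumption | $H=C$ |
| General utility of terminal wealth | Sharpe ratio, utility | $H=C$ |

When the condition holds, one linear equation is enough. When it fails, there is an open set of states at which every scheme, however long, works only for a nowhere dense set of data. Theorem 5 answers the second question, for power utility of terminal wealth and under boundedness and non-degeneracy assumptions: the best order with $d$ linear equations is $\varepsilon^{2^d-1}$.

The negative results concern methods that work for an open set of data, so they are consistent with the closed forms known for affine and quadratic models [12]. They do not cover infinite iterations, spatial integral transforms, or auxiliary elliptic problems.

The main idea is to perturb the data by many exponentials and to examine the response as a rational function of their frequencies. Its poles are resonances. The HJB equation produces simultaneous resonances along arbitrarily deep branching trees. A linear equation can lengthen one branch of such a tree, but it cannot multiply two branches that it has itself produced.

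Several ingredients have precedents. Symmetry methods decide whether an equation can be linearized by a single point or contact transformation, and they detect some non-invertible linearizations [3]. They do not treat chains of linear equations. Testing the non-linearity on the resonant set is the idea of Zakharov and Schulman [15] in integrability theory, and the factorization of tree expansions at their poles is familiar in field theory. Newton iterates are known to correspond to trees of bounded Horton–Strahler number [5, 6]. We prove a restriction of this kind for every scheme. The question of optimal order is analogous to that of Kung and Traub [11] for root finding. Our matching upper bound combines distortion with quasilinearization [8].

Section 2 presents the model and the schemes. Section 3 proves the classification for power utility, and Section 4 the optimal order. Section 5 treats the model of [2], and Section 6 general utilities.

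## 2 Models with Several Stocks and Factors

There are $n$ stocks, $m$ factors, and a bond with zero interest rate:
$$
\frac{dS_i}{S_i}=\sum_j\sigma_{ij}(Z)\big(\lambda_j(Z)dt+dW_j\big),\qquad dZ=\alpha(Z)dt+R(Z)dW+R^\perp(Z)dW^\perp .
$$
The standard Brownian motions $W,W^\perp$ are independent, all coefficients are smooth, and $\sigma$ is invertible. Set
$$
H=RR^T,\qquad C=H+R^\perp (R^{\perp})^T,\qquad \mathcal L=\alpha\cdot\nabla+\tfrac12\operatorname{tr}(C\nabla^2).
$$
We assume throughout that $C(z)\neq0$ for every $z$. The matrix $C$ may be singular. For a symmetric matrix $A$, we write $A(k,l)=k\cdot Al$ and $A(k)=A(k,k)$.

With amounts $\pi$ in the stocks and $\theta=\sigma^T\pi$, wealth satisfies $dX=\theta\cdot(\lambda\,dt+dW)$. Let $\tau=T-t$. For a smooth utility $U$ with $U'>0>U''$, the HJB equation is
$$
v_\tau=\mathcal Lv-\frac{|\lambda v_x+R^T\nabla v_x|^2}{2v_{xx}},\qquad v|_{\tau=0}=U. \tag{1}
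$$

### 2.1 Power Utility and the Distortion Transformation

Let $U=x^p/p$ with $p<1$, $p\ne0$, and put $\Gamma=p/(1-p)$. Writing $v=(x^p/p)e^u$ gives
$$
u_\tau=\mathcal Lu+\tfrac12C(\nabla u)+\tfrac\Gamma2|\lambda+R^T\nabla u|^2+\kappa e^{-u/(1-p)},\qquad u|_{\tau=0}=0, \tag{2}
$$
with $\kappa=0$. If consumption at rate $c$ also yields utility $\omega c^p/p$, then (2) holds with $\kappa=(1-p)\omega^{1/(1-p)}>0$.

Suppose that $H=\rho^2C$ on an open set, for a function $\rho^2$ with values in $[0,1]$. Put
$$
q=\frac1{1+\Gamma\rho^2},\qquad \vartheta=1-\frac q{1-p},\qquad \tilde{\mathcal L}=\mathcal L+\Gamma(R\lambda)\cdot\nabla .
$$
Then $\Psi=e^{u/q}$ equals $1$ at $\tau=0$ and satisfies
$$
\begin{aligned}
\Psi_\tau={}&\tilde{\mathcal L}\Psi+\frac{\Gamma|\lambda|^2}{2q}\Psi+\frac{1+\log\Psi}{q}\,C(\nabla q,\nabla\Psi)\\
&+\frac{\tilde{\mathcal L}q}{q}\Psi\log\Psi+\frac{C(\nabla q)}{2q^2}\Psi\log^2\Psi+\frac\kappa q\Psi^\vartheta .
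\end{aligned}\tag{3}
$$
If $C\nabla q=0$, then $R^T\nabla q=0$ and $\tilde{\mathcal L}q=\mathcal Lq$. Hence (3) is linear when $\kappa=0$ and
$$
H=\rho^2C,\qquad C\nabla\rho^2=0,\qquad \mathcal L\rho^2=0. \tag{4}
$$
The last two conditions say that $\rho^2(Z_t)$ is constant in time. Condition (4) includes both the models of [1] and the perfectly correlated models of [2]. Equation (3) is also linear when $\kappa>0$ and $H=C$, because then $\vartheta=0$.

### 2.2 Schemes of Linear Equations

Fix the factor dynamics and, for power utility, the exponent $p$. The *data* are $\lambda$ for (2) with $\kappa=0$, the pair $(\lambda,\kappa)$ for the consumption problem, and $(\lambda,U)$ for (1). They carry the topology of locally uniform convergence of all derivatives.

Let $\xi$ consist of the state variables of the equation and any finite number of auxiliary variables. Fix a base point $\xi_0$. A *scheme* starts from the list of functions consisting of $\tau$, the coordinates $\xi$, and the data. It performs a fixed finite sequence of the following steps, where $\mathbf g$ denotes the current list.

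**(A) Local operation.** Append a partial derivative of an entry, or $F(\mathbf g)$ for a smooth function $F$ defined on an open set.

**(B) First-order system.** Append a vector $w$ solving $w_\tau=F(\mathbf g,w,\nabla_\xi w)$, with $F$ smooth. The values at $\tau=0$ are taken from the list.

**(C) Change of variables.** For entries $\chi$ and $f$, put $\Phi=\xi+\int_0^\tau\chi(s,\xi)ds$. Append $f\circ\Phi$ or $f\circ\Phi^{-1}$, composing at fixed $\tau$.

**(D) Linear step.** Append a vector $w$, of any finite size, solving
$$
\partial_\tau w_i=\operatorname{tr}(A_i\nabla_\xi^2w_i)+\sum_j\big(b_{ij}\cdot\nabla_\xi w_j+c_{ij}w_j\big)+f_i .
$$
The coefficients, the sources and the values at $\tau=0$ are taken from the list.

A *run* is a choice of functions satisfying these steps near $(0,\xi_0)$, smooth up to $\tau=0$. We do not require parabolicity, uniqueness, or any particular lateral boundary condition. The scheme *succeeds* for given data if it has a run whose last entry solves the HJB equation, with its condition at $\tau=0$, near the base point. Auxiliary variables are frozen at their base values in this last entry.

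The functions $F$ may depend in any way on the factor dynamics. They may even contain the exact solution of a reference model. Step (B) includes Riccati equations, and Section 6 shows that the Legendre method is a scheme. So are the expansion of [2] and any finite number of policy iterations.

### 2.3 Approximation Near the Fully Correlated Case

Let $\kappa=0$, and let $R,R^\perp$ depend on $\varepsilon\in[0,\varepsilon_0]$. Suppose that for a constant $\rho^2\in[0,1]$,
$$
H_\varepsilon=\rho^2C_\varepsilon+\varepsilon M_\varepsilon. \tag{5}
$$
With $q=1/(1+\Gamma\rho^2)$, equation (2) reads
$$
u_\tau=\tilde{\mathcal L}u+\frac1{2q}C_\varepsilon(\nabla u)+\frac\Gamma2|\lambda|^2+\frac{\varepsilon\Gamma}2M_\varepsilon(\nabla u). \tag{6}
$$
We replace the last term by its tangent at the previous approximation, and remove the other quadratic term by distortion. Thus $u^{(0)}=0$ and $u^{(j+1)}=q\log\Psi$, where
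$$
\Psi_\tau=\tilde{\mathcal L}\Psi+\varepsilon\Gamma M_\varepsilon(\nabla u^{(j)},\nabla\Psi)+\frac\Gamma{2q}\Big(|\lambda|^2-\varepsilon M_\varepsilon(\nabla u^{(j)})\Big)\Psi,\qquad\Psi|_{\tau=0}=1. \tag{7}
$$
Computing $u^{(d)}$ takes $d$ scalar linear steps.

## 3 Proof of Non-Reducibility

### 3.1 Strategy of the Proof

Move the base point to $\xi=0$. In any run, the Taylor series of each entry at the origin is determined by those of the earlier entries. For (B) and (D), this follows by recursion on the power of $\tau$. Each Taylor coefficient is therefore a smooth function of finitely many Taylor coefficients of the data, and it remains defined for nearby data. The HJB equation likewise has a unique formal solution.

Suppose that a scheme succeeds on a set that is dense in some nonempty open set. By continuity,
$$
\text{the formal output equals the formal solution on a nonempty open set of data.} \tag{8}
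$$
We will contradict (8) by comparing poles. In the rest of this section, functions are identified with their Taylor series.

Choose base data in this open set with $\bar\lambda:=\lambda_0(0)\ne0$. Let $I$ be a finite set. Take frequencies $k_j\in V:=\mathbb R^m$ for $j\in I$, extended by zeros in the other directions of $\xi$. Near the origin, put
$$
\lambda=\lambda_0+\bar\lambda\sum_{j\in I}\delta_je^{k_j\cdot\xi}. \tag{9}
$$
After a cut-off, these data lie in the open set for small $\delta$.

For $J\subset I$, let $k_J=\sum_{j\in J}k_j$, and let $f_J$ be the coefficient of $\prod_{j\in J}\delta_j$ in $f$. It is a power series in $(\tau,\xi)$ whose coefficients are polynomials in $(k_j)_{j\in J}$. For $J\neq\emptyset$,
$$
(fg)_J=\sum_{J'\subset J}f_{J'}\,g_{J\setminus J'},\qquad 
F(\mathbf g)_J=\sum_{\{J_1,\dots,J_s\}}F^{(s)}(\mathbf g_\emptyset)[\mathbf g_{J_1},\dots,\mathbf g_{J_s}], \tag{10}
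$$
where the second sum runs over the partitions of $J$.

Give *weight* $1$ to the frequencies, $-1$ to the coordinates $\xi$, and $-2$ to $\tau$. We say that $f$ is of *exponential type* if the weights in each $f_J$ are bounded above, and each homogeneous component of $f_J$ is a finite sum
$$
\sum_E r_E(\tau,\xi)\,e^{k_J\cdot\xi+\tau E}. \tag{11}
$$
Here the $E$ are distinct quadratic forms in $(k_j)_{j\in J}$. The $r_E$ are polynomials whose coefficients are rational functions of these frequencies. The representation is unique, by linear independence of exponentials.

Fix a nonzero positive semidefinite quadratic form $P$ on $V$. It will be the principal symbol of the linearized HJB equation. Put
$$
E_J=\sum_{j\in J}P(k_j),\qquad Q_J=E_J-P(k_J).
$$
The *wave part* $f_J^\sharp$ is obtained by keeping only the term $E=E_J$ in each component (11). Its *amplitude* is the corresponding series of polynomials $r_{E_J}$, ordered by weight. The *leading amplitude* is the component of highest weight. The *coefficients* of $f_J^\sharp$ are the rational functions occurring in these polynomials.

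Taking wave parts commutes with differentiation. Moreover,
$$
\text{the rules (10) remain true with }\sharp\text{ on every term.} \tag{12}
$$
Indeed, suppose $E'+E''=E_J$, where $E'$ and $E''$ depend on the frequencies in $J'$ and $J\setminus J'$ respectively. Then $E'=E_{J'}$ and $E''=E_{J\setminus J'}$.

### 3.2 Resonant Trees

Fix $r\in\{2,3\}$. If $r=2$, assume that $P$ has rank at least two. Let $T_0$ be a single leaf. The root of $T_{h+1}$ has as children two copies of $T_h$ and, when $r=3$, one additional leaf.

Fix $d\geq1$, and let $I$ be the set of leaves of $T_d$. Identify each vertex with the set of leaves below it. Internal vertices are called *nodes*, and the root of a copy of $T_h$ has *height* $h$. The set $\mathcal T$ of nodes has $2^d-1$ elements.

We parametrize a set $\mathcal X$ of frequencies on which $Q_K=0$ for all $K\in\mathcal T$. Give the root any frequency. At a node with frequency $k$, choose $\eta_1,\dots,\eta_{r-1}\in V$ with sum $\eta$, and give the children the frequencies
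$$
s\eta_1,\ \dots,\ s\eta_{r-1},\ k-s\eta,\qquad s=\frac{2P(k,\eta)}{\sum_iP(\eta_i)+P(\eta)} .
$$
These add up to $k$, and their values of $P$ add up to $P(k)$. Let $\mathcal X$ be the set of leaf configurations obtained with nonzero denominators.

Call a polynomial a *unit* if it does not vanish identically on $\mathcal X$. Since $\mathcal X$ is the image of a rational map on a vector space, a product of units is a unit. Let $\mathcal O$ be the ring of rational functions whose denominator is a unit. For $\mathcal F\subset\mathcal T$, put
$$
\mathcal O_{\mathcal F}=\mathcal O[1/Q_K:K\in\mathcal F],\qquad \mathcal N=\sum_{\mathcal F\subsetneq\mathcal T}\mathcal O_{\mathcal F}.
$$
Thus $\mathcal N$ consists of sums of fractions, each of which lacks at least one pole of the tree.

The set $\mathcal X$ contains every configuration in which all $Q_K$, $K\in\mathcal T$, vanish and each leaf has $k_j=0$ or $P(k_j)>0$. To see this at a given node, take the $\eta_i$ to be the frequencies of the first $r-1$ children, which gives $s=1$. If these are all zero, take instead parameters with $P(k,\eta)=0$ and a nonzero denominator.

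Call $(\ell_1,\dots,\ell_r)$ *resonant* if $\sum P(\ell_i)=P(\sum\ell_i)$ and each $\ell_i$ is zero or has $P(\ell_i)>0$. Placing the $\ell_i$ on one leaf in each child of a node, and zero elsewhere, gives a point of $\mathcal X$. So a polynomial that is nonzero at one resonant tuple becomes a unit when evaluated at the frequencies of the children of any node.

Call $J$ *small* if it has one element. This term will have a wider meaning in Section 6.

**Lemma 1.**

1. Every nonzero polynomial in the frequencies of a small set is a unit.
2. Let $J\ne\emptyset$ not be small, and let $P'$ be any quadratic form on $V$. Then $E_J-P'(k_J)$ is a unit, unless $P'=P$ and $J\in\mathcal T$.
3. If $g$ is a quotient of units, then $g/\prod_{K\in\mathcal T}Q_K\notin\mathcal N$.

*Proof.* Part 1 follows from the configurations with a single nonzero leaf.

For part 2, suppose that $E_J=P'(k_J)$ on $\mathcal X$. The same configurations give $P'=P$. Assume that $J\notin\mathcal T$, and let $K$ be the smallest node containing $J$. We exhibit a point of $\mathcal X$ with $Q_J\ne0$. Leaves not mentioned get frequency zero.

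Let $r=2$. Choose $b\in K\setminus J$, a leaf $a\in J$ in the same child of $K$, and $a'\in J$ in the other child. With $P$-orthonormal vectors $e_1,e_2$, give $a,b,a'$ the frequencies $e_1,e_2,e_1-e_2$. Then $Q_J=-2$.

Let $r=3$ and $P(k)=1$. The triple $(2k,-k,2k)$ is resonant. If $J$ meets exactly two children of $K$, place $2k$ and $-k$ on leaves of $J$ in those children, and $2k$ on a leaf of the third. Then $Q_J=4$.

If $J$ meets all three children, choose $b\in K\setminus J$ and $a\in J$ in the same child, and $a',a''\in J$ in the other two. Let $c$ be a leaf in the remaining child of the smallest node containing $a$ and $b$. Give $a,b,c,a',a''$ the frequencies $4k,-2k,4k,-3k,6k$. Then $Q_J=77-121$ if $c\in J$, and $Q_J=61-49$ otherwise.

For part 3, denote the children of $K$ by $K_i$, and put
$$
\tilde Q_K=Q_K-\sum_iQ_{K_i}=\sum_iP(k_{K_i})-P(k_K).
$$
Add a multiple of a vector $\eta$ to a leaf of $K_1$ and subtract it from a leaf of $K_2$. This leaves $\tilde Q_{K'}$ unchanged unless $K'\subset K$, and it changes $\tilde Q_K$ at the rate $2P(\eta,k_{K_1}-k_{K_2})$. By triangularity, the differentials $dQ_K$ are independent wherever all the units $P(k_{K_1}-k_{K_2})$ are nonzero.

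Suppose that $g/\prod Q_K$ is a sum of elements of rings $\mathcal O_{\mathcal F}$ with $\mathcal F\ne\mathcal T$. Choose $k^*\in\mathcal X$ at which these units, and all units occurring in the identity, are nonzero. Near $k^*$, the $Q_K$ are part of a holomorphic coordinate system. Freeze the other coordinates and take the Laurent coefficient of $\prod Q_K^{-1}$. It is $g(k^*)\ne0$ on one side and zero on the other. ∎

We will also use the following fact. Let $A$ be a symmetric form with $\ker P\subset\ker A$, which is not a multiple of $P$. Then
$$
\operatorname{rank}P\ge2,\quad\text{and}\quad A(k,l)\ne0\ \text{ for some resonant pair }(k,l). \tag{13}
$$
Indeed, diagonalize $A$ in a $P$-orthonormal basis modulo $\ker P$, and take $e_1\pm e_2$ for two different eigenvalues.

### 3.3 The Poles Produced by a Scheme

A family $\mathcal F\subset\mathcal T$ *fills* a node $K$ if it contains every node $K'\subset K$, including $K$ itself. A function $f$ of exponential type has *level* $0$ if $f_J^\sharp=0$ for all $J\neq\emptyset$. It has *level* $h\ge1$ if, for every $J$, each coefficient of $f^\sharp_J$ is a finite sum of elements of rings $\mathcal O_{\mathcal F}$, where $\mathcal F$ consists of nodes contained in $J$ and fills no node of height $h$. Level $h$ implies level $h+1$.

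**Lemma 2.** Every entry obtained after at most $h$ linear steps is of exponential type and has level $h$. In particular, if $f$ is the output of a scheme with at most $d$ linear steps, all coefficients of $f_I^\sharp$ lie in $\mathcal N$.

*Proof.* The initial entries have level $0$, because the perturbations in (9) have exponent $E=0$.

*Step (A).* Let $\mathcal F'$ and $\mathcal F''$ consist of nodes contained in two disjoint sets. A node filled by their union is filled by one of them. By (12), products and smooth functions therefore preserve type and level. So do derivatives.

*Steps (B) and (D): type.* We use induction on $|J|$. For $J\ne\emptyset$, the equations take the form
$$
\big(\partial_\tau-P_i(\nabla)\big)w_{i,J}=(\mathcal Dw_J)_i+s_{i,J}. \tag{14}
$$
In (D), $P_i$ is the value of $A_i$ at the origin for the base data. In (B), $P_i=0$. The differential operator $\mathcal D$ has coefficients independent of the frequencies, and it raises weights by at most one. The source $s_J$ is built by (10) from the earlier entries and from the $w_{J'}$ with $J'\subsetneq J$.

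The left side of (14) raises weights by exactly two, so we can solve for the components of $w_J$ in order of decreasing weight. On a polynomial multiplying $e^{k_J\cdot\xi+\tau E}$, it acts as
$$
E-P_i(k_J)+\mathcal K,\qquad \mathcal K=\partial_\tau-2P_i(k_J,\nabla)-P_i(\nabla). \tag{15}
$$
The operator $\mathcal K$ lowers the degree in $(\tau,\xi)$. If $E\ne P_i(k_J)$, a finite Neumann series inverts (15). If $E=P_i(k_J)$, the equation has a polynomial solution with any prescribed polynomial value at $\tau=0$. Hence each component has the form (11). By uniqueness of formal solutions, their sum is $w_J$.

*Steps (B) and (D): level.* Take wave parts in (14) and invert (15) with $E=E_J$.

In step (B) we divide only by the unit $E_J$. So the level is preserved.

In step (D), the coefficients of $w_J^\sharp$ lie in $\mathcal O$ when $J$ is small, by Lemma 1(1). For other $J$, Lemma 1(2) shows that they are linear combinations of coefficients of $s^\sharp_J$. The multipliers lie in $\mathcal O[1/Q_J]$ if $J\in\mathcal T$, and in $\mathcal O$ otherwise.

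If the earlier entries have level $0$, then $s_J^\sharp=0$ by linearity. So $w_J^\sharp=0$ unless $J$ is empty or small, and $w$ has level $1$.

Suppose that the earlier entries have level $h\ge1$. We claim that $w_J^\sharp$ needs only families that fill *at most one* node of height $h$. By linearity, each term of $s_J$ contains at most one factor $w_{J'}$, and its other factor has level $h$. So the claim holds for $s_J^\sharp$ by induction. Adjoining $J$ to a family of subsets of $J$ can fill no new node except $J$. If $J$ has height $h$, it is the only node of that height inside $J$. This proves the claim. A filled node of height $h+1$ contains two filled nodes of height $h$, so $w$ has level $h+1$.

*Step (C).* The function $\zeta=\int_0^\tau\chi\,ds$ is obtained by a step (B), and $\zeta_\emptyset$ has weight at most $-2$. With $N=\sum_{a\ne0}\zeta^a\partial_\xi^a/a!$, we have
$$
f\circ\Phi=(1+N)f,\qquad f\circ\Phi^{-1}=\sum_{j\ge0}(-N)^jf .
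$$
A term with $\nu$ factors $\zeta$ contains $\nu$ derivatives. In its $J$-coefficient, at least $\nu-|J|$ of these factors come from $\zeta_\emptyset$. Its weight is thus at most a constant minus $\nu$. Each homogeneous component therefore involves finitely many terms, and step (A) applies.

Finally, a family that does not fill the root of $T_d$ is a proper subset of $\mathcal T$. ∎

### 3.4 The Poles Produced by a Non-linear Equation

Let $w$ be the formal solution of an equation $w_\tau=F(\xi,\lambda,w,\nabla w,\nabla^2w)$, such as (1), (2) or (3). Let $F^{(s)}$ be the $s$-th variation of the right side in $w$, at the base data and at $w_\emptyset$. Take $P$ to be the principal symbol of $F^{(1)}$ at the origin.

We say that $F^{(s)}$ has *order* at most $\nu$ if it raises the total weight of its arguments by at most $\nu$. Its *symbol* of order $\nu$ is the component of weight $\nu$ of
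$$
e^{-\sum\ell_i\cdot\xi}\,F^{(s)}[e^{\ell_1\cdot\xi},\dots,e^{\ell_s\cdot\xi}].
$$

**Lemma 3.** Assume the following.

1. For each leaf $j$, the leading amplitude of $w_j^\sharp$ is a nonzero rational function $a(k_j)$.
2. $F^{(r)}$ has order at most $\nu$. Its symbol $\mathcal V(\ell_1,\dots,\ell_r)$ is a product of polynomials, each of which is nonzero at some resonant tuple.
3. If $r=3$, then $\nu\le1$ and $F^{(2)}$ has order at most $\nu$.

Then some coefficient of $w_I^\sharp$ is not in $\mathcal N$. The same holds if the symbol is $\varepsilon\mathcal V$, where $\varepsilon$ is a coordinate in which the equation does not differentiate. In that case the coefficient multiplies the monomial $\varepsilon^{2^d-1}$.

*Proof.* Each $w_J$ satisfies an equation of the form (14) with $P_i=P$, so $w$ is of exponential type. The perturbations of the data have no wave part. For $J$ neither empty nor small, we therefore have
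$$
w_J^\sharp=G_J\sum_{\{J_1,\dots,J_s\},\ s\ge2}F^{(s)}[w^\sharp_{J_1},\dots,w^\sharp_{J_s}], \tag{16}
$$
where $G_J$ inverts $\partial_\tau-F^{(1)}$ by means of (15). The operator $G_J$ lowers weights by two, and its only denominators are powers of $Q_J$. If a leading amplitude depends only on the frequencies and on $\varepsilon$, then $G_J$ divides it by $Q_J$.

Iterating (16) expresses $w_I^\sharp$ as a finite sum, indexed by the ways of splitting $I$ repeatedly until small sets are reached. By Lemma 1, a term has all its coefficients in $\mathcal N$ unless every node of $\mathcal T$ occurs in it.

For $r=2$, the only such term is the tree $T_d$. For $r=3$, there are also the terms in which some ternary splittings are replaced by two binary ones. Each replacement lowers the bound on the weight, since $2\nu-2<\nu$. In both cases, the sum of these terms has leading amplitude
$$
\prod_{j\text{ leaf}}a(k_j)\prod_{K\in\mathcal T}\frac{\mathcal V(k_{K_1},\dots,k_{K_r})}{Q_K}. \tag{17}
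$$
If the symbol is $\varepsilon\mathcal V$, there is an additional factor $\varepsilon^{2^d-1}$. Every $\mathcal V(k_{K_1},\dots,k_{K_r})$ is a unit, so (17) is not in $\mathcal N$ by Lemma 1(3). The corresponding coefficient of $w_I^\sharp$ differs from (17) by an element of $\mathcal N$. ∎

### 3.5 Classification for Power Utility

**Theorem 4.** Consider equation (2), with smooth coefficients and $C$ nowhere zero. Call the model *classical* if (4) holds everywhere, for the terminal wealth problem, or if $H=C$ everywhere, for the consumption problem.

1. In a classical model, at every base point, a scheme with one linear step succeeds for all data.
2. Otherwise, there is a nonempty open set of base points at which every scheme succeeds only on a nowhere dense set of data. This set contains every point at which $H$ is not a multiple of $C$.

*Proof.* Part 1 follows from (3). A smooth local solution is obtained by cutting off the coefficients and applying the Feynman–Kac formula.

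For part 2, suppose that (8) holds for a scheme with at most $d$ linear steps. By Lemma 2, it suffices to verify the assumptions of Lemma 3 for $u$ or for $\Psi=e^{u/q}$.

Here $P=\frac12C(z_0)$. The component of highest weight of $u_j$ solves $(\partial_\tau-P(\nabla))f=\Gamma|\bar\lambda|^2e^{k_j\cdot\xi}$ and vanishes at $\tau=0$. It equals
$$
\Gamma|\bar\lambda|^2e^{k_j\cdot\xi}\,\frac{e^{\tau P(k_j)}-1}{P(k_j)}. \tag{18}
$$
Thus $a(k)=\Gamma|\bar\lambda|^2/P(k)$ for $u$. For $\Psi$, this is divided by $q(z_0)$.

*Case 1: $H(z_0)$ is not a multiple of $C(z_0)$.* Take $r=2$ and use (2). The symbol of order two of $F^{(2)}$ is $(C+\Gamma H)(k,l)$, which equals $\Gamma H(k,l)$ on resonant pairs. Since $0\le H\le C$, (13) applies.

*Case 2: $H=\rho^2C$ near $z_0$, and $C\nabla q(z_0)\ne0$.* Take $r=3$ and use (3). Its non-linear terms are affine in $\nabla\Psi$, so $F^{(2)}$ and $F^{(3)}$ have order at most one. The symbol of $F^{(3)}$ is
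$$
-q^{-1}C(\nabla q,\ell_1+\ell_2+\ell_3).
$$
It is nonzero at the resonant triple $(\nabla q(z_0),0,0)$.

*Case 3: $H=\rho^2C$ and $C\nabla q=0$ near $z_0$.* Take $r=3$. Now $F^{(2)}$ and $F^{(3)}$ have order at most zero, and the symbol of $F^{(3)}$ is the constant
$$
q^{-1}\big(-\mathcal Lq+\kappa\,\vartheta(\vartheta-1)(\vartheta-2)\big)\big|_{z_0}.
$$
For $\kappa=0$, it is nonzero when $\mathcal Lq(z_0)\ne0$. For the consumption problem with $\rho^2(z_0)<1$, we have $\vartheta<1$ and $\vartheta\ne0$. The constant then vanishes for at most one $\kappa$, which we avoid when choosing the base data.

If (4) fails, one of these cases gives a contradiction on a nonempty open set of points. For the consumption problem, the same is true inside the open set $\{H\ne C\}$. ∎

*Remark.* By Baire's theorem, at such a base point any countable collection of schemes fails simultaneously for generic data. The conclusion also applies to the optimal feedback controls, since the value is obtained from them by one more linear step.

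## 4 Proof of Accuracy and Optimality

We return to Section 2.3. Assume that:

- $\alpha$ has bounded derivatives of all positive orders;
- $\lambda,R_\varepsilon,C_\varepsilon,M_\varepsilon$ are bounded together with all their derivatives in $(\varepsilon,z)$;
- $R_\varepsilon^\perp$ and all its $z$-derivatives are bounded uniformly in $\varepsilon$.

A strategy is a progressively measurable exposure per unit of wealth $\phi=\theta/X$, with $\int_0^T|\phi|^2dt<\infty$ almost surely. Write the value function as $(x^p/p)e^u$. Schemes now have $\varepsilon$ among their coordinates, with base value $0$, and their runs are smooth up to $\varepsilon=0$.

**Theorem 5.** Under these assumptions and (5), the following hold for every $d\ge1$.

1. Uniformly in $(\tau,z)\in[0,T]\times\mathbb R^m$,
$$u-u^{(d)}=O(\varepsilon^{2^d-1}).$$
The expected utility of the strategy $\phi^{(d)}=(\lambda+R^T\nabla u^{(d)})/(1-p)$ is within $x^p\,O(\varepsilon^{2^{d+1}-2})$ of the value.
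2. Suppose that $M_0(z_0)$ is not a multiple of $C_0(z_0)$, and consider any scheme with at most $d$ linear steps. The set of $\lambda$ for which it has a run with output $u+o(\varepsilon^{2^d-1})$, at every $(\tau,z)$ near $(0,z_0)$, is nowhere dense.

*Proof.* We use a standard consequence of differentiating the Feynman–Kac formula [10, Chapter 2]. Consider a possibly degenerate linear parabolic equation with smooth coefficients. Assume that its drift has bounded $z$-derivatives of all positive orders, and that its volatility, potential, source and initial value are bounded with all their $z$-derivatives. Then it has a unique smooth solution with the latter property, and
$$
\sup_\tau\|w\|_{C^j}\le c_j\big(\|w|_{\tau=0}\|_{C^j}+\sup_\tau\|\text{source}\|_{C^j}\big). \tag{19}
$$
The constant depends only on $j$, $T$, the dimensions and the bounds on the coefficients.

*The iterates.* By induction, the solutions of (7) are bounded away from zero, and each $u^{(j)}$ is bounded with all its $z$-derivatives, uniformly in $\varepsilon$. Applying (19) repeatedly to difference quotients in $\varepsilon$ shows that $u^{(j)}$ is jointly smooth up to $\varepsilon=0$.

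Let $\Delta_j=u^{(j+1)}-u^{(j)}$. For $j\ge1$, subtraction gives
$$
\partial_\tau\Delta_j=\tilde{\mathcal L}\Delta_j+\frac{C_\varepsilon(\nabla u^{(j+1)}+\nabla u^{(j)},\nabla\Delta_j)}{2q}+\varepsilon\Gamma M_\varepsilon(\nabla u^{(j)},\nabla\Delta_j)+\frac{\varepsilon\Gamma}2M_\varepsilon(\nabla\Delta_{j-1}).
$$
By (19) and induction, $\Delta_j=O(\varepsilon^{2^j-1})$ together with all its $z$-derivatives. Let $\mathcal R[f]$ be the right side of (6), evaluated at $f$, minus $f_\tau$. Then
$$
\mathcal R[u^{(d)}]=\frac{\varepsilon\Gamma}2M_\varepsilon(\nabla\Delta_{d-1})=O(\varepsilon^{2^d-1}). \tag{20}
$$

*Verification.* Let $f$ be one of the iterates, and put $\phi_f=(\lambda+R^T\nabla f)/(1-p)$. For a bounded strategy $\phi$, Itô's formula shows that $X_t^pe^{f(T-t,Z_t)}$ has bounded relative volatility and relative drift
$$
\mathcal R[f]-\tfrac12p(1-p)|\phi-\phi_f|^2 .
$$
Hence the expected utility of $\phi$ is
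$$
\frac{x^p}p\exp\Big(f+O\big(\|\mathcal R[f]\|_\infty+\|\phi-\phi_f\|_\infty^2\big)\Big). \tag{21}
$$

For an upper bound over all strategies, let $Y$ start at $1$ and satisfy
$$
dY/Y=-\lambda\cdot dW+\big((R^\perp)^T\nabla f\big)\cdot dW^\perp .
$$
For every strategy, $XY$ is a positive local martingale, so $\mathbb E[X_TY_T]\le x$. Hölder's inequality, reversed when $p<0$, gives
$$
\mathbb E[X_T^p/p]\le (x^p/p)\big(\mathbb E\,Y_T^{-\Gamma}\big)^{1-p}.
$$
The process $Y^{-\Gamma}e^{f/(1-p)}$ has bounded relative volatility and relative drift $\mathcal R[f]/(1-p)$. The upper bound is therefore $(x^p/p)\exp(f+O(\|\mathcal R[f]\|_\infty))$.

Together with (21) for $\phi=\phi_f$, this gives $u-f=O(\|\mathcal R[f]\|_\infty)$. The first claim of part 1 now follows from (20). The second follows from (21) with $f=u^{(d+1)}$ and $\phi=\phi^{(d)}$.

*Optimality.* Suppose that a run has the accuracy stated in part 2. By part 1, its output and $u^{(d+1)}$ have the same Taylor series modulo $\varepsilon^{2^d}$. By (20), this is also the formal solution of (6) modulo $\varepsilon^{2^d}$. If this holds for a somewhere dense set of $\lambda$, then (8) holds modulo $\varepsilon^{2^d}$.

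We apply Lemma 3 with $r=3$ and $P=\frac12C_0(z_0)$ to $\Psi=e^{u/q}$, which satisfies
$$
\Psi_\tau=\tilde{\mathcal L}\Psi+\frac{\Gamma|\lambda|^2}{2q}\Psi+\frac{\varepsilon\Gamma q}2\,\frac{M_\varepsilon(\nabla\Psi)}\Psi .
$$
The leaf amplitudes are given by (18), divided by $q$. Since $\varepsilon$ has weight $-1$, both $F^{(2)}$ and $F^{(3)}$ have order at most one. With $M=M_0(z_0)$, the symbol of $F^{(3)}$ is
$$
-\varepsilon\Gamma q\sum_{i<j}M(\ell_i,\ell_j).
$$
If $\ker P\subset\ker M$, then by (13) the sum is nonzero at a resonant triple $(k,l,0)$. Otherwise, choose $l\in\ker P$ and $k$ with $P(k)>0$ and $M(k,l)\ne0$. At the resonant triple $(2k+sl,-k-sl,2k)$, the sum is $-3sM(k,l)-s^2M(l)$. This is nonzero for small $s\ne0$.

So a coefficient of $\varepsilon^{2^d-1}$ in $\Psi_I^\sharp$ lies outside $\mathcal N$, which contradicts Lemma 2. ∎

## 5 An Example with One Stock and Two Factors

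In the model of [2], the factors have volatilities $\beta_i(z_i)\ne0$, mutual correlation $\rho_{12}$, and correlations $\rho_i$ with the stock. Thus
$$
C=\begin{pmatrix}\beta_1^2&\rho_{12}\beta_1\beta_2\\ \rho_{12}\beta_1\beta_2&\beta_2^2\end{pmatrix},\qquad H=(\rho_i\rho_j\beta_i\beta_j)_{i,j}.
$$
For two frequencies, (17) is
$$
-\frac{4\Gamma^2\bar\lambda^4}{C(k_1)C(k_2)}\left(1+\Gamma\,\frac{H(k_1,k_2)}{C(k_1,k_2)}\right).
$$
The pole at $C(k_1,k_2)=0$ disappears exactly when $H$ is a multiple of $C$. This happens if and only if
$$
|\rho_{12}|=1\qquad\text{or}\qquad\rho_1=\rho_2=0 .
$$
For all other correlations, Theorem 4(2) applies at every point.

Now take $\rho_i=\rho+\rho_i^{(1)}\varepsilon$ and $\rho_{12}=1+\rho_{12}^{(1)}\varepsilon$ with $\rho_{12}^{(1)}<0$, as in [2]. For $l=(1/\beta_1,-1/\beta_2)$ we find $C_0l=0$ and $M_0(l)=2\rho^2\rho_{12}^{(1)}$. The condition of Theorem 5(2) therefore holds whenever $\rho\neq0$. Under the assumptions of Section 4, we then obtain:

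| Linear equations | Error in the value (optimal order) | Utility loss of $\phi^{(d)}$ |
|---|---|---|
| 1 | $O(\varepsilon)$ | $O(\varepsilon^2)$ |
| 2 | $O(\varepsilon^3)$ | $O(\varepsilon^6)$ |
| 3 | $O(\varepsilon^7)$ | $O(\varepsilon^{14})$ |

The two equations of [2] give $O(\varepsilon^2)$ for the value, under weaker smoothness assumptions. They use the covariance $C_0$, whereas (7) uses $C_\varepsilon$ in the same two space variables.

## 6 Extension to General Utilities

**Theorem 6.** Consider equation (1) with data $(\lambda,U)$, smooth coefficients, and $C$ nowhere zero.

1. If $H=C$ everywhere, then at every base point a scheme with one linear step succeeds for all data.
2. If $H(z_0)\ne C(z_0)$, then at every base point $(x_0,z_0)$ each scheme succeeds only on a nowhere dense set of data.

### 6.1 Proof for Spanned Factors

The Legendre transform $\tilde v=v-xy$, with $y=v_x$, turns (1) into
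$$
\tilde v_\tau=\mathcal L\tilde v+\tfrac12|\lambda|^2y^2\tilde v_{yy}-y\lambda\cdot R^T\nabla\tilde v_y+\frac{(H-C)(\nabla\tilde v_y)}{2\tilde v_{yy}} .
$$
Put $w(\tau,x,z)=\tilde v(\tau,U'(x),z)$, so that $y\partial_y$ becomes $D=(U'/U'')\partial_x$. If $H=C$, then $w$ is given by a linear step with $w|_{\tau=0}=U-xU'$. A smooth local solution exists as in Theorem 4. The map $\Phi=(-Dw/U',z)$ is the identity at $\tau=0$, and $v=(w-Dw)\circ\Phi^{-1}$ is a step (C). ∎

### 6.2 Proof for Unspanned Factors

Assume (8). We take $r=2$ and $V=\mathbb R^{1+m}$, with frequencies $k=(k^x,k^z)$. At the base point, put
$$
\theta_0=-\bar\lambda\,U'/U''\ne0,\qquad \gamma(k)=\theta_0k^x+R^Tk^z .
$$
Differentiating (1) gives the principal symbol, and the symbol of order four of $F^{(2)}$:
$$
2P(k)=|\gamma(k)|^2+|(R^\perp)^Tk^z|^2,\qquad \mathcal V(k,l)=-\frac{k^xl^x\,\gamma(k)\cdot\gamma(l)}{U''(x_0)}. \tag{22}
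$$
The form $|\gamma|^2$ lies between $0$ and $2P$. It equals $2P>0$ on the $x$-axis but not everywhere, so (13) applies to it. Thus $P$ has rank at least two, and $\mathcal V$ satisfies assumption 2 of Lemma 3.

*Leaves.* A perturbation of $U$ has frequency only in $x$, and a perturbation of $\lambda$ only in $z$. We therefore let each leaf $i$ consist of two indices. The index $i_x$ adds $\delta_{i_x}e^{k_i^x(x-x_0)}$ to $U$. The index $i_z$ perturbs $\lambda$ as in (9), with frequency $k_i^z$. The leaf has frequency $k_i=(k_i^x,k_i^z)$, and we set $E_J=\sum_iP(k_{J\cap\{i_x,i_z\}})$.

The non-linear part of (1) depends on $v$ only through $\mathbf Dv=(v_x,v_{xx},\nabla v_x)$. The leading component of $v_{\{i_x\}}$ is $e^{k_i^x(x-x_0)+\tau P(k_i^x,0)}$, of weight zero. The series $v_{\{j_z\}}$ has weight at most $-2$, and its component of weight $-2$ is independent of $x$. So $\mathbf Dv_{\{j_z\}}$ has weight at most $-1$.

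It follows that the only source of weight two for $v_{\{i_x,j_z\}}$ comes from the dependence on $\lambda$ of the coefficient $\frac12|\theta|^2$ of $\partial_x^2$ in the linearized equation. With $k=(k_i^x,k_j^z)$, the leading component of $v_{\{i_x,j_z\}}$ is
$$
a(k)\,e^{k\cdot\xi}\big(e^{\tau P(k)}-e^{\tau P(k^x,0)}\big),\qquad a(k)=\frac{|\theta_0|^2(k^x)^2}{P(k)-P(k^x,0)}. \tag{23}
$$

*The case $R\theta_0\ne0$.* Here $P$ has a cross term in $k^x$ and $k^z$. Define $f_J^\sharp=0$ unless $J$ is a union of leaves, and call the leaves small. The cross term prevents $P(k_i)$ from being a sum of exponents of two factors that separate $i_x$ from $i_z$. Hence (12) holds, and Lemmas 1–3 apply unchanged to unions of leaves. By (22) and (23), they contradict (8).

*The case $R\theta_0=0$.* Here $P(k)=P(k^x,0)+P(0,k^z)$. So $E_J$ is additive over the indices, and (12) holds for all sets. Call a nonempty set small if it has at most one index of each kind. We check the first two parts of Lemma 1. The third is unchanged.

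For part 1, the only case not covered by single-leaf configurations is $\{i_x,j_z\}$ with $i\ne j$. It follows from the resonant pairs $k_i=(k^x,0)$, $k_j=(0,k^z)$.

For part 2, let $J\ne\emptyset$ be neither small nor a union of leaves, and suppose that $E_J=P'(k_J)$ on $\mathcal X$. Let $J_x\neq J_z$ be the sets of leaves whose $x$-index, respectively $z$-index, belongs to $J$. The argument is symmetric, so assume $|J_x|\ge|J_z|$. Then $|J_x|\ge2$, and we can choose $i\in J_x\setminus J_z$ and $j\in J_x\setminus\{i\}$. Take $P$-unit vectors $e_x,e_z$ in the two subspaces, and set $k_i=e_x+e_z$ and $k_j=e_x-e_z$.

- If $j\in J_z$, the configurations supported on $j$ give $P'=P$. But $E_J=3$ and $P(k_J)=5$.
- If $j\notin J_z$, the configurations supported on $i$ give $P'(e_x)=1$. But $E_J=2$ and $P'(k_J)=4$.

Both are contradictions. Thus Lemma 1 holds, and with it Lemma 2 and the expansion (16).

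It remains to identify the leading terms of that expansion among those containing every node of $\mathcal T$. They can differ from $T_d$ only inside the nodes $\{i_x,i_z,j_x,j_z\}$ of height one. After applying $\mathbf D$, a small set with an $x$-index has weight at most $2$, and a lone $z$-index has weight at most $-1$. The operator $\mathbf DG_J$ does not raise weights. So the source at such a node has weight at most $4$, and only the two pairings
$$
\{i_x,i_z\},\{j_x,j_z\}\qquad\text{and}\qquad\{i_x,j_z\},\{j_x,i_z\}
$$
contribute at that weight.

Their contributions are equal. Indeed, $a(k)=|\theta_0|^2(k^x)^2/P(0,k^z)$ factorizes, and $\gamma(k)\cdot\gamma(l)=|\theta_0|^2k^xl^x+H(k^z,l^z)$ is unchanged when $k^z$ and $l^z$ are exchanged. The leading amplitude is therefore a positive integer multiple of (17). It is not in $\mathcal N$, which contradicts (8) and Lemma 2. ∎

## 7 Conclusion

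Within the class of schemes of Section 2.2, the Legendre and distortion transformations already cover every case of the three problems that finitely many linear equations can solve. With two factors and power utility, the difficulty observed in [2] thus comes from the equation itself and not from the choice of ansatz. Near perfect correlation, under the assumptions of Theorem 5, the same resonances limit $d$ linear equations to the order $\varepsilon^{2^d-1}$, which the iteration (7) attains. It remains open whether the classification persists when schemes may also use spatial integral transforms.

## References

[1] L. Avanesyan, M. Shkolnikov and R. Sircar. Construction of forward performance processes in stochastic factor models and an extension of Widder's theorem. arXiv:1805.04535.

[2] M. Bichuch and J.-P. Fouque. Optimal investment with correlated stochastic volatility factors. arXiv:1908.07626.

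[3] G. Bluman and S. Kumei. *Symmetries and Differential Equations*. Springer, 1989.

[4] J. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. *J. Econom. Theory* 49, 1989.

[5] K. Debrabant and A. Kværnø. Stochastic B-series analysis of iterated Taylor methods. arXiv:1003.4398.

[6] J. Esparza, S. Kiefer and M. Luttenberger. Newtonian program analysis. *J. ACM* 57, 2010.

[7] Q. Feng, R. Shao and G. Wang. Continuous policy and value iteration for stochastic control problems with inhomogeneous synchronous coupling. arXiv:2610.10744.

[8] R. Kalaba. On nonlinear differential equations, the maximum operation, and monotone convergence. *J. Math. Mech.* 8, 1959.

[9] I. Karatzas, J. Lehoczky and S. Shreve. Optimal portfolio and consumption decisions for a "small investor" on a finite horizon. *SIAM J. Control Optim.* 25, 1987.

[10] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

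[11] H. T. Kung and J. F. Traub. Optimal order of one-point and multipoint iteration. *J. ACM* 21, 1974.

[12] J. Liu. Portfolio selection in stochastic environments. *Rev. Financ. Stud.* 20, 2007.

[13] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3, 1971.

[14] J. Wachter. Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets. *J. Financ. Quant. Anal.* 37, 2002.

[15] V. E. Zakharov and E. I. Schulman. Degenerative dispersion laws, motion invariants and kinetic equations. *Physica D* 1, 1980.

[16] T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance Stoch.* 5, 2001.
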